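\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\diam}{diam}

\title{SHARP STABILITY BOUNDS FOR BORDER-POINT RULES\\ IN TDA MAPPER WITH DBSCAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bungula and Darcy showed that TDA mapper with DBSCAN gives a bi-filtration in
bin size and $\epsilon$ whose homology changes by a $2\delta$-interleaving when
each point is moved by at most $\delta$, provided there are no free-border
points. For real-valued filters and interval covers, we determine how far this
extends under \emph{border rules}, which keep the core clusters of DBSCAN and
give each border point to at most one adjacent cluster. Free-border points
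occur only if $MinPts\ge4$. For every such $MinPts$, no rule that assigns all
border points gives a bi-filtration of mapper graphs on all datasets. We
construct a rule that delays some assignments, gives a $6\delta$-interleaving
on all datasets, and agrees with DBSCAN on those that have no free-border point
at any parameter. It shifts the bins by $3\delta$ and $\epsilon$ by $6\delta$.
We prove that both constants are optimal among rules with this agreement
property, even for the first homology of planar data. We also find the optimal
shift in $\epsilon$ among rules that keep every point lying within $r\epsilon$
of $k$ core points of one cluster, where $0<r\le1$. It is $2\delta$ if
$2k\ge MinPts-1$. Otherwise it is $2\delta/(1-r)$ for $r\le1/2$, and for
$r>1/2$ no such rule always gives a bi-filtration.
\end{abstract}

\section{Introduction}

TDA mapper \cite{SMC} summarizes a point cloud by dividing it into overlapping
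bins, clustering each bin, and recording which clusters meet. The output
depends on several parameters. If the outputs for different parameters form a
filtration, then persistent homology can be applied to them, and interleavings
\cite{CCGGO,Lesnick} measure how much the result changes when the data is
perturbed. Dey, M\'emoli and Wang \cite{DMW} developed this approach for
topological spaces under the name \emph{Multiscale Mapper}.

In \cite{BD}, Bungula and Darcy treat point clouds clustered by DBSCAN
\cite{EKSX}. They let the bin size and the DBSCAN radius $\epsilon$ grow
together, and they show that a $\delta$-perturbation of the data is absorbed by
enlarging the bins by $\delta$ and $\epsilon$ by $2\delta$. Their theorem
assumes that there are no \emph{free-border points}, that is, border points
adjacent to two different clusters. DBSCAN places such a point according to the
order of the data, and they give an ordered dataset on which this destroys the
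filtration. The recent review \cite{SST} also describes these points as the
main obstruction in that work. The example leaves open whether another order,
or another treatment of border points, would make the assumption unnecessary.

Much more is known about core points. Discarding all border points gives the
algorithm DBSCAN* of Campello, Moulavi and Sander \cite{CMS}, whose clusters
are the components of the degree-Rips bi-filtration. Rolle and Scoccola
\cite{RS} and Blumberg and Lesnick \cite{BL} prove stability theorems for that
bi-filtration, and \cite{BL} also obtains a lower bound by following a loop
through an interleaving. Border points play no role in those results. The idea
of deriving existence and impossibility theorems for clustering from
functoriality is due to Carlsson and M\'emoli \cite{CM}.

This paper considers all ways of treating border points that leave the core
clusters unchanged and keep the clusters of a bin disjoint. We call them
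\emph{border rules}. A rule is \emph{conservative} if it agrees with DBSCAN on
every dataset that has no free-border point at any parameter, so that it
extends the construction of \cite{BD}. Our main result, theorem \ref{main}, is
that for $MinPts\ge4$ a conservative rule with interleaving shift
$(K\delta,L\delta)$ on all datasets exists if and only if
\[
K\ge3\qquad\text{and}\qquad L\ge6 .
\]
Thus, among border rules, removing the assumption of \cite{BD} costs a factor of
exactly three in each parameter. The lower bounds allow the rule to inspect the
whole ordered dataset, and they allow arbitrary linear maps in the interleaving.

Section \ref{pipeline} fixes the mapper pipeline and defines border rules.
Section \ref{nofilt} shows that for $MinPts\ge4$ no method of breaking ties
always gives a bi-filtration. Section \ref{delay} constructs the optimal
conservative rule, and section \ref{lower} proves the matching lower bounds.
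Section \ref{reach} replaces conservativeness by a guarantee on which border
points are kept, and finds the optimal shift in $\epsilon$ for each such
guarantee (theorem \ref{tradeoff}).

\section{TDA Mapper with DBSCAN}\label{pipeline}

Throughout, $m=MinPts$ is fixed and homology has coefficients in a field.
\begin{itemize}
\item A \emph{dataset} is a finite ordered subset $X$ of a metric space,
together with a filter $f:X\to\mathbb R$ and finitely many closed intervals
$U_\alpha=[a_\alpha,b_\alpha]$ covering $f(X)$.
\item A \emph{parameter} is a pair $z=(t,\epsilon)\in[0,\infty)^2$. Parameters
are ordered coordinatewise. The bins at $z$ are
$B_\alpha(t)=f^{-1}[a_\alpha-t,\,b_\alpha+t]$.
\item Each bin is clustered with radius $\epsilon$. The \emph{mapper complex} at
$z$ is the nerve of the clusters, with clusters from different bins counted as
different vertices.
\item A dataset $X'$ with filter $f'$ is a \emph{$\delta$-perturbation} of $X$
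if it has the same ambient space and the same intervals, and there is a
bijection $x\mapsto x'$ with $d(x,x')\le\delta$ and $|f(x)-f'(x')|\le\delta$.
\end{itemize}

\subsection{Border Rules}

Fix a bin and $\epsilon$. A point of the bin \emph{sees} the points of the bin
at distance at most $\epsilon$, itself included. It is a \emph{core point} if it
sees at least $m$ points. Join two core points when they see each other. The
components of this graph are the \emph{core components}. For $s\in B_\alpha(t)$
put
\[
A_\alpha(s,z)=\{\text{core components of $B_\alpha(t)$ containing a point that
$s$ sees}\},
\]
and put $A_\alpha(s,z)=\emptyset$ if $s\notin B_\alpha(t)$. For a core point
this set consists of its own component. A non-core point is a \emph{border
point} if the set is nonempty, and a \emph{free-border point} if it has at least
two elements. This agrees with the definition in \cite{BD}.

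\begin{definition}[border rule]
A border rule specifies, for every dataset, index $\alpha$, parameter $z$ and
non-core point $s\in B_\alpha(t)$, either an element of $A_\alpha(s,z)$ to which
$s$ is assigned, or that $s$ is noise. A cluster is a core component together
with the points assigned to it.
\end{definition}

The choices may depend on all of this information in any way. DBSCAN, with any
ordering of the data, is a border rule, and so is DBSCAN*. We use the same
letter for a core component and for its cluster.

\begin{definition}[conservative rule]
A dataset is \emph{unambiguous} if no bin has a free-border point at any
parameter. A border rule is \emph{conservative} if it assigns every border point
of every unambiguous dataset.
\end{definition}

\noindent\textit{Remark 1.} A free-border point sees itself and two core points,
but sees fewer than $m$ points. So for $m\le3$ every dataset is unambiguous, and
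the theorem of \cite{BD} needs no assumption. The cases $m=1,2$ are noted in
\cite{BD}.

\subsection{Bi-Filtrations and Interleavings}

Put $v=(1,2)$. The following lemma is the part of the argument of \cite{BD} that
does not depend on the absence of free-border points.

\begin{lemma}\label{cores}
Let $X'$ be a $\delta$-perturbation of $X$, where $\delta\ge0$, and let
$z'\ge z+\delta v$. For each $\alpha$, the map $x\mapsto x'$ takes every core
component of $X$ at $z$ into a core component of $X'$ at $z'$. This gives maps
$A_\alpha(s,z)\to A_\alpha(s',z')$, and all these maps respect composition.
\end{lemma}
\begin{proof}
Filter values change by at most $\delta$, so bins map into bins. Distances
change by at most $2\delta$, so if $x_1$ sees $x_2$, then $x_1'$ sees $x_2'$. The
map is injective, so core points go to core points. The maps on components are
induced by maps of points and therefore respect composition.
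\end{proof}

With $X'=X$ and $\delta=0$, the lemma gives a map from the vertices of the
mapper complex at $z$ to those at any $z'\ge z$, whatever the rule. The rule
\emph{gives a bi-filtration} on $X$ if all these vertex maps are simplicial. In
that case the $j$th homology groups form a persistence module $H_j(X)$ over
$[0,\infty)^2$. If each cluster is contained in its image, we have a
\emph{bi-filtration of cluster covers}, which is a stronger condition. Our
constructions satisfy the stronger condition, while our lower bounds assume only
the weaker one.

Two modules $M,N$ are \emph{$w$-interleaved}, for $w\in[0,\infty)^2$, if there
are natural maps $M_z\to N_{z+w}$ and $N_z\to M_{z+w}$ whose two composites are
the structure maps from $z$ to $z+2w$. A $\xi$-interleaving, for a number $\xi$,
is the case $w=(\xi,\xi)$.

\begin{definition}[stable rule]
Let $K,L\ge0$. A border rule is \emph{$(K,L)$-stable} if it gives a
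bi-filtration on every dataset, and $H_j(X)$ and $H_j(X')$ are
$(K\delta,L\delta)$-interleaved for all $j$ whenever $X'$ is a
$\delta$-perturbation of $X$.
\end{definition}

\begin{lemma}\label{criterion}
Let $K\ge1$ and $L\ge2$. Suppose a border rule has the following property for
all $\delta\ge0$, all $\delta$-perturbations and all
$z'\ge z+(K\delta,L\delta)$: if $s$ is assigned to $C$ at $z$ and $s'$ is not a
core point at $z'$, then $s'$ is assigned to the image of $C$. Then the rule
gives bi-filtrations of cluster covers and is $(K,L)$-stable.
\end{lemma}
\begin{proof}
If $s$ is assigned to $C$ and $s'$ is a core point, then $s'$ lies in the image
of $C$ by lemma \ref{cores}. So in all cases $x\mapsto x'$ takes each cluster
into its image. Clusters with a common point then have images with a common
point, and the vertex maps are simplicial. The identity perturbation gives the
bi-filtration. The interleaving diagrams commute on vertices by lemma
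\ref{cores}, and hence they commute in homology.
\end{proof}

\noindent\textit{Remark 2.} By lemma \ref{criterion}, DBSCAN* is $(1,2)$-stable,
but for $m\ge4$ it is not conservative. The same proof gives the shift
$(\delta,2\delta)$ if a border point is put in all adjacent clusters, as in the
original definition of a cluster in \cite{EKSX}, or if those clusters are
merged. These two constructions are not border rules, and our lower bounds do
not apply to them. The first makes the clusters of one bin overlap. The second
joins core points that are not density-connected. The definition of a cluster in
\cite{BD} excludes both.

\section{No Bi-Filtration of Mapper Graphs: Arbitrary Tie-Breaking}\label{nofilt}

All examples in this section and in section \ref{lower} lie in the Euclidean
plane. The filter is the height $y$, and for a small $h>0$ the intervals are
\begin{equation}\label{cover}
U_0=[-3h,\,-7h/4],\qquad U_1=[-2h,\,h/4],\qquad U_2=[-h/4,\,200].
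\end{equation}
All data points have $-3h\le y\le200$, and none has $0<|y|<h$. So for
$t\le h/2$,
\begin{equation}\label{bins}
B_0(t)\subseteq\{y<-h\},\qquad B_1(t)=\{-2h-t\le y\le0\},\qquad
B_2(t)=\{y\ge0\}.
\end{equation}
In this range no point lies in three bins, and the mapper complex is a graph.

By \emph{$k$ points at $a$} we mean $k$ distinct points on the horizontal line
through $a$, each within $\eta$ of $a$. A \emph{group} at $a$ is a set of $m$
points at $a$. The number $\eta>0$ is always chosen last. It is small enough to
preserve the finitely many strict inequalities between distances that we use,
and to make the diameter of each group less than its distance from the rest of
the dataset. Note that a point which sees a whole group is a core point.

\begin{definition}[reach]
Let $k\ge1$ be an integer and $0<r\le1$. A border rule has \emph{reach $(k,r)$}
if a point is never noise when it lies within $r\epsilon$ of $k$ points of a
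single core component of its bin.
\end{definition}

Reach $(1,1)$ means that every border point is assigned.

\begin{theorem}\label{nogo}
Let $2k\le m-2$ and $1/2<r\le1$. There is a planar dataset on which no border
rule with reach $(k,r)$ gives a bi-filtration.
\end{theorem}
\begin{proof}
Choose $1<\epsilon_1<\mu<\epsilon_2<2r$, and then choose $h$ small. The dataset
consists of the point $s=(0,0)$, a group $W$ at $(0,h)$, and two sets:
\begin{itemize}
\item $P$, made of $k$ points at $(\mu r,-h)$ and a group at $(\mu(1+r),-h)$;
\item $Q$, made of $k$ points at $(-r,-5h/2)$ and a group at $(-1-r,-5h/2)$.
\end{itemize}
Let $t\le h/2$ and $\epsilon\in\{\epsilon_1,\epsilon_2\}$. Then
$B_2=W\cup\{s\}$ is a single cluster, and $B_1\cap B_2=\{s\}$. In $B_1$ the point
$s$ sees no point of a group, since $\epsilon<2r\le1+r$. So it sees at most
$2k+1<m$ points and is not a core point. No point of $P$ sees a point of $Q$,
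since $\epsilon<r(1+\mu)$.

At $(0,\epsilon_2)$ we have $B_1=P\cup\{s\}$, and $P$ is a core component because
$\mu<\epsilon_2$. Since $\mu r<r\epsilon_2$, the rule must assign $s$ to $P$. So
the mapper graph has the edge $PW$.

At $(h/2,\epsilon_1)$ we have $B_1=P\cup Q\cup\{s\}$, and $Q$ is a core component
with $k$ points within $r\epsilon_1$ of $s$. The $k$ points at $(\mu r,-h)$ see
at most $k+1$ points, because $\epsilon_1<\mu$, so they are not core points.
Hence $Q$ is the only component available to $s$, and the graph has the edge
$QW$.

At $(h/2,\epsilon_2)$ the sets $P$ and $Q$ are different core components. A
bi-filtration would require both edges $PW$ and $QW$ here. Since
$B_1\cap B_2=\{s\}$, at most one of them is present.
\end{proof}

\begin{corollary}\label{notie}
Let $m\ge4$. There is a planar dataset on which no border rule that assigns
every border point gives a bi-filtration. The same holds for rules that discard
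only points which are free-border points at the current parameter.
\end{corollary}
\begin{proof}
Take $k=r=1$. The proof of theorem \ref{nogo} uses the reach only at
$(0,\epsilon_2)$ and $(h/2,\epsilon_1)$, and $s$ is not a free-border point at
either parameter.
\end{proof}

\section{Bi-Filtration and Stability: Delayed Assignment}\label{delay}

Corollary \ref{notie} shows that a rule must sometimes withhold a border point
that has only one cluster available. We withhold each point for as long as its
own ambiguity can last.

\begin{definition}[delay]
The delay $\beta_\alpha(s)$ is the least $b\ge0$ such that, for every parameter
$z$, the image of $A_\alpha(s,z)\to A_\alpha(s,z+bv)$ has at most one element.
\end{definition}

Any $b$ with $2b\ge\diam X$ has this property, and the property passes to larger
$b$. It also holds at the infimum $b_0$. Indeed, $X$ is finite and all intervals
and balls are closed, so for fixed $z$ the bins and neighborhoods at $z+bv$ are
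constant for $b$ in some interval $[b_0,b_1)$ with $b_1>b_0$. Thus the delay is
well defined. It is zero exactly when $s$ is never a free-border point of the
bins with index $\alpha$.

\begin{definition}[delayed rule]
Let $s\in B_\alpha(t)$ be a non-core point at $z$, and let
$\beta=\beta_\alpha(s)$. If $z-\beta v$ is a parameter and
$A_\alpha(s,z-\beta v)\ne\emptyset$, assign $s$ to the unique element of the
image of $A_\alpha(s,z-\beta v)\to A_\alpha(s,z)$. Otherwise $s$ is noise.
\end{definition}

Taking the image of a shift map is the smoothing operation of Chazal, de Silva,
Glisse and Oudot \cite{CSGO}. Here it is applied to sets, by an amount chosen
separately for each point. The resulting rule does not depend on the order of
the data.

\begin{lemma}\label{lipschitz}
If $X'$ is a $\delta$-perturbation of $X$, then
$\beta_\alpha(s')\le\beta_\alpha(s)+2\delta$.
\end{lemma}
\begin{proof}
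Write $\beta=\beta_\alpha(s)$. By lemma \ref{cores}, the shift by
$(\beta+2\delta)v$ for $s'$ is the composite
\[
A_\alpha(s',z)\to A_\alpha(s,z+\delta v)\to A_\alpha(s,z+(\beta+\delta)v)
\to A_\alpha(s',z+(\beta+2\delta)v).
\]
The image of the middle map has at most one element.
\end{proof}

\begin{prop}\label{upper}
The delayed rule is conservative, gives bi-filtrations of cluster covers, and is
$(K,L)$-stable for all $K\ge3$ and $L\ge6$.
\end{prop}
\begin{proof}
A point with delay zero is assigned whenever it is a border point, so the rule
is conservative. We check the condition of lemma \ref{criterion}. Write
$\beta=\beta_\alpha(s)$ and $\beta'=\beta_\alpha(s')$. Suppose $s$ is assigned
to $C$ at $z$, so that $C$ is the image of some $C_0\in A_\alpha(s,z-\beta v)$.
If $z'\ge z+3\delta v$, then lemma \ref{lipschitz} gives
\[
z'-\beta'v\ \ge\ (z-\beta v)+\delta v .
\]
So $z'-\beta'v$ is a parameter, and $C_0$ has an image in
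$A_\alpha(s',z'-\beta'v)$. If $s'$ is not a core point at $z'$, it is therefore
assigned to the image of $C_0$ at $z'$. This is also the image of $C$.
\end{proof}

The proof shows more than conservativeness. On any dataset, a point that is
never a free-border point is treated exactly as DBSCAN treats it.

\section{Lower Bounds for Stability}\label{lower}

The examples in this section have a point $s$ between two clusters $P$ and $Q$.
One small perturbation forces $s$ into $P$, and another forces it into $Q$. This
alone does not bound the interleaving from below, because an interleaving of
homology need not match $P$ with $P$. We therefore surround the example by a
frame in which the two choices create loops with different lifetimes.

\subsection{A Frame with Two Loops}

Let $0<h\le1/100$ and $1<c\le2$. Let $\Gamma_R$ be the polygonal path through
\[
(c,-h),\ (R,-h),\ (R,R),\ (2R,R),\ (2R,-h),\ (3R,-h),\ (3R,2R),\ (0,2R),\ (0,h),
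\]
and let $\Gamma$ be the union of $\Gamma_{10}$ and the reflection of
$\Gamma_{100}$ in the vertical axis. The \emph{frame} has a group at each point
of $\Gamma$ whose first coordinate is in $\frac14\mathbb Z\cup\{\pm c\}$ and
whose height is in $\frac14\mathbb Z\cup\{\pm h\}$. We call the groups at
$(\pm c,-h)$ the \emph{end groups}, and the group at $(0,h)$ the \emph{central
group}.

\begin{figure}[h]
\centering
\begin{tikzpicture}
\draw[dashed] (-6.7,0)--(4.7,0) node[right]{$y=0$};
\draw[blue,very thick] (1,-0.4)--(2,-0.4)--(2,0);
\draw[blue,very thick] (3,0)--(3,-0.4)--(4,-0.4)--(4,0);
\draw[blue,very thick] (-1,-0.4)--(-3,-0.4)--(-3,0);
\draw[blue,very thick] (-4.5,0)--(-4.5,-0.4)--(-6,-0.4)--(-6,0);
\draw[red,very thick] (2,0)--(2,0.7)--(3,0.7)--(3,0);
\draw[red,very thick] (-3,0)--(-3,1.4)--(-4.5,1.4)--(-4.5,0);
\draw[red,very thick] (4,0)--(4,1.5)--(0,1.5);
\draw[red,very thick] (-6,0)--(-6,2.6)--(0,2.6)--(0,0.4);
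\fill (0,0) circle (0.07) node[below]{$s$};
\node at (1.5,-0.75){$P$};   \node at (3.5,-0.75){$E_P$};
\node at (-2,-0.75){$Q$};    \node at (-5.25,-0.75){$E_Q$};
\node at (2.5,1.0){$D_P$};   \node at (-3.75,1.7){$D_Q$};
\node at (0.4,2.1){$W$};
\end{tikzpicture}
\caption{The frame, not to scale. Blue pieces lie in $B_1$ and red pieces in
$B_2$.}
\label{framefig}
\end{figure}

The horizontal axis cuts the frame into the seven pieces named in figure
\ref{framefig}. Groups on the axis belong to both adjacent pieces. In
$\{y\le0\}$, the pieces $P$ and $Q$ contain the right and left end groups, $E_P$
joins $(20,0)$ to $(30,0)$, and $E_Q$ joins $(-200,0)$ to $(-300,0)$. In
$\{y\ge0\}$, the piece $D_P$ joins $(10,0)$ to $(20,0)$, $D_Q$ joins $(-100,0)$
to $(-200,0)$, and $W$ is the rest.

A \emph{framed dataset} consists of the frame, a point $s=(u,0)$ with $|u|\le1$,
and finitely many \emph{inner points} in $[-2,2]\times[-3h,-h]$, with the cover
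\eqref{cover}. We also allow the whole set to be translated horizontally.
Coordinates always refer to the set before translation.

Let $t\le h/2$ and $\epsilon\ge1/2$. Every frame point is a core point, and each
piece lies in one core component of $B_1$ or $B_2$, which we denote by the same
letter. The following facts hold for every border rule.
\begin{itemize}
\item[(F1)] If $\epsilon\le4$, then each of $D_P,E_P,D_Q,E_Q$ is an entire
cluster, since it is more than $8$ away from the rest of its bin. By
\eqref{bins}, the edges between clusters of $B_1$ and $B_2$ are those of
\[
P - D_P - E_P - W - E_Q - D_Q - Q,
\]
and at most one more, which comes from $s$. The seven vertices are distinct,
except that possibly $P=Q$.
\item[(F2)] If $20\le\epsilon\le22$, then $E_P=P$ and $D_P=W$. Each of $D_Q,E_Q$
is still an entire cluster, since it is more than $98$ away from the rest of its
bin.
\end{itemize}

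\begin{lemma}\label{loops}
Let $X^0,X^+,X^-$ be framed datasets on which a border rule gives
bi-filtrations. Let $1/2\le\epsilon_0\le2$, $0\le\kappa\le h/4$ and
$0\le\lambda\le1$. Suppose that
\begin{itemize}
\item at $(0,\epsilon_0)$, the graph of $X^+$ has the edge $PW$ and the graph of
$X^-$ has the edge $QW$;
\item $H_1(X^+)$ and $H_1(X^-)$ are each $(\kappa,\lambda)$-interleaved with
$H_1(X^0)$.
\end{itemize}
Then in $X^0$ at $(\kappa,\epsilon_0+\lambda)$, either $P=Q$ or some cluster of
$B_0$ meets two clusters of $B_1$.
\end{lemma}
\begin{proof}
At $(0,\epsilon_0)$, let $\gamma^+$ be the class of the cycle $P,D_P,E_P,W$ of
$X^+$, and let $\gamma^-$ be the class of the cycle $Q,D_Q,E_Q,W$ of $X^-$. All
complexes used below are graphs, so a cycle through four distinct vertices has
nonzero class. By (F1), $\gamma^+$ is nonzero at
$(2\kappa,\epsilon_0+2\lambda)$. By (F2), $\gamma^+$ is zero at $(0,20)$, while
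$\gamma^-$ is nonzero at $(2\kappa,20+2\lambda)$.

Let $\theta^\pm\in H_1(X^0)_{(\kappa,\epsilon_0+\lambda)}$ be the images of
$\gamma^\pm$ under the two interleavings. The three facts above imply, in order,
that $\theta^+\ne0$, that $\theta^+$ is zero at $(\kappa,20+\lambda)$, and that
$\theta^-$ is nonzero at $(\kappa,20+\lambda)$. So $\theta^+$ and $\theta^-$ are
linearly independent.

If the conclusion failed, the vertices from $B_0$ would have degree at most one
and the walk in (F1) would be a path. The graph would then be a forest with at
most one added edge, and its first homology would have dimension at most one.
\end{proof}

The next lemma is used to check that our perturbed datasets are unambiguous. For
a point $x$ of a bin $B$, say that a set $G\subseteq B\setminus\{x\}$
\emph{shields} $x$ if $|G|\ge m$, $\diam G\le d(x,G)$, and each point of $G$ is
closer to $x$ than each point of $B\setminus(G\cup\{x\})$.

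\begin{lemma}\label{shield}
A point of a group is never a free-border point. A point that is shielded in a
bin is not a free-border point of that bin for any $\epsilon$.
\end{lemma}
\begin{proof}
A bin that meets a group $G$ contains it. If $\epsilon\ge\diam G$, all points of
$G$ are core points. If $\epsilon<\diam G$, they see nothing outside $G$. Then
each core point of $G$ sees all of $G$, so these core points lie in one
component.

Now let $G$ shield a non-core point $x$. Then $x$ does not see all of $G$, so it
sees nothing outside $G\cup\{x\}$. If it sees a point of $G$, then
$\epsilon\ge\diam G$, and $G$ lies in one core component.
\end{proof}

We will apply this together with the following consequence of \eqref{cover},
which holds for all $t\ge0$.
\begin{itemize}
\item[(F3)] A bin that contains $s$ but not the central group has index $0$ or
$1$. It contains no point of positive height, and it contains every point of
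height $-h$.
\end{itemize}

\subsection{Lower Bound: The Parameter $\epsilon$}\label{lowereps}

\begin{prop}\label{six}
Let $m\ge4$. If a conservative rule is $(K,L)$-stable, then $L\ge6$.
\end{prop}
\begin{proof}
Suppose $L<6$. Choose $h\le1/100$ with $6/\sqrt{1+h^2}>L$, and put
$g(a)=\sqrt{a^2+h^2}$. As $\delta\to0$,
\[
\frac{g(1+4\delta)-g(1-2\delta)}{\delta}\longrightarrow\frac6{\sqrt{1+h^2}} .
\]
So we can fix $0<\delta\le h$ with $K\delta\le h/4$, and then
$c\in(1,1+4\delta)$, such that $\epsilon_0=g(1-2\delta)$ satisfies
\begin{equation}\label{gap}
\epsilon_0+L\delta<g(c).
\end{equation}
Take two inner points, $p=(1,-h)$ and $q=(-1,-h)$. Let $X(u)$ be the framed
dataset with $s=(u,0)$, translated by $(-u/2,0)$. It is a $|u|/2$-perturbation
of $X(0)$. Put $X^0=X(0)$ and $X^\pm=X(\pm2\delta)$.

\textit{Claim:} $X^+$ and $X^-$ are unambiguous.

\textit{Proof of Claim:} By lemma \ref{shield} we need only consider $p$, $q$
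and $s$. In any bin containing them, $p$ and $q$ are shielded by the neighboring
end groups. The central group shields $s$ in any bin containing both. The other
bins containing $s$ are described by (F3). In such a bin of $X^+$, the point $s$
is shielded by $p$ together with the right end group. Indeed, their horizontal
distances from $s$ are at most $c+\eta-2\delta$. This is less than the horizontal
distance $1+2\delta$ to $q$, and less than that to every other point of height
$-h$. In $X^-$, use $q$ and the left end group. The claim follows.

In $X^+$ at $(0,\epsilon_0)$, the point $s$ sees the core point $p\in P$ in
$B_1$. The rule is conservative, so $s$ lies in the cluster $P$. In $B_2$ it
sees the whole central group, so it lies in $W$. Thus $X^+$ has the edge $PW$,
and in the same way $X^-$ has the edge $QW$.

In $X^0$ at $(K\delta,\epsilon_0+L\delta)$, inequality \eqref{gap} shows that in
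$B_1$ the point $s$ sees at most $s,p,q$. Since $m\ge4$, it is not a core point.
The left and right parts of $B_1\setminus\{s\}$ are at distance $2$, which
exceeds $\epsilon_0+L\delta$. So $P\ne Q$. The bin $B_0$ is empty. This
contradicts lemma \ref{loops} with $(\kappa,\lambda)=(K\delta,L\delta)$.
\end{proof}

\subsection{Lower Bound: Bin Size}

\begin{prop}\label{three}
Let $m\ge4$. If a conservative rule is $(K,L)$-stable, then $K\ge3$.
\end{prop}
\begin{proof}
Suppose $K<3$. Take $h=1/100$ and $c=5/4$, and choose $0<\delta\le h/12$ with
$L\delta\le1/10$. The inner points are
\[
p=(1,\,-2h-t_p),\qquad q=(-1,\,-2h-t_q),\qquad
\text{a group $G$ at }(1/2,\,-2h-t_G).
\]
They enter $B_1$ at $t=t_p$, $t_q$ and $t_G$. With $s=(u,0)$, define three framed
datasets by
\[
\begin{array}{c|cccc}
 & u & t_p & t_q & t_G\\ \hline
X^0 & 0 & \delta & \delta & 3\delta\\
X^+ & \delta & 0 & 2\delta & 2\delta\\
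X^- & -\delta & 2\delta & 0 & 2\delta
\end{array}
\]
Both $X^+$ and $X^-$ are $\delta$-perturbations of $X^0$.

\textit{Claim:} $X^+$ and $X^-$ are unambiguous.

\textit{Proof of Claim:} Again only $p$, $q$ and $s$ matter. In a bin that
contains the points of height $-h$, each of $p,q$ that is present is shielded by
the neighboring end group. The only other bin containing $p$ or $q$ is
$B_0=\{p,q\}\cup G$. There $p$ or $q$ sees another point only if
$\epsilon>\diam G$. In that case $G$ lies in one core component and every core
point sees a point of $G$, so there is no second component.

The point $s$ is shielded by the central group if the bin contains it, and
otherwise by $G$ if the bin contains $G$. By (F3), the remaining bins are
$B_1(t)$ with $t<2\delta$. In $X^+$ such a bin contains $p$ but not $q$, and $s$
is closer to the right end group than to the left one. So $p$ and the right end
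group together shield $s$. In $X^-$, use $q$ and the left end group. The claim
follows.

Put $\epsilon_0=11/10$. At $(0,\epsilon_0)$, the point $s$ sees the core point
$p\in P$ in $X^+$ and the core point $q\in Q$ in $X^-$. In both datasets it is a
core point of $W$. The rule is conservative, so $X^+$ has the edge $PW$ and $X^-$
has the edge $QW$.

Now consider $X^0$ at $(K\delta,\epsilon_0+L\delta)$, where the radius is at most
$6/5$. Since $K\delta<3\delta$, the group $G$ is not in $B_1$. So in $B_1$ the
point $s$ sees at most $s,p,q$ and is not a core point. As before, $P\ne Q$. The
only cluster of $B_0$ is $G\cup\{p\}$, and it meets $B_1$ in at most the point
$p$. Since $K\delta\le h/4$, this contradicts lemma \ref{loops}.
\end{proof}

Propositions \ref{upper}, \ref{six} and \ref{three} together give the main
theorem.

\begin{theorem}[Optimal stability of conservative rules]\label{main}
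Let $MinPts\ge4$. A conservative $(K,L)$-stable border rule exists if and only if
$K\ge3$ and $L\ge6$. Both inequalities remain necessary if stability is required
only for $H_1$ of planar datasets with the height filter and three intervals.
\end{theorem}

Taking $K=L$ gives the statement for the diagonal interleavings used in
\cite{BD}.

\begin{corollary}
Let $MinPts\ge4$. Under the delayed rule, the homology bi-filtrations of any
dataset and any $\delta$-perturbation of it are $6\delta$-interleaved. No
conservative border rule achieves this with a constant smaller than $6$.
\end{corollary}

\section{Stability with a Prescribed Reach}\label{reach}

The delayed rule consults all parameter values, and it may withhold a border
point that is very close to a cluster. One may prefer a guarantee on the reach
to conservativeness. Theorem \ref{nogo} excludes some reaches. We show that all
the others are possible and find their cost.

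\begin{prop}\label{local}
There is a border rule with reach $(k,r)$, depending only on the bin and
$\epsilon$, that gives bi-filtrations of cluster covers and is
\begin{itemize}
\item $(1,2)$-stable, if $2k\ge m-1$;
\item $\bigl(1,\frac2{1-r}\bigr)$-stable, if $r\le1/2$.
\end{itemize}
\end{prop}
\begin{proof}
Let $2k\ge m-1$. Assign a non-core point $s$ to a core component if $s$ sees at
least $k$ of its points. Since $s$ sees at most $m-2$ other points, at most one
component qualifies. This rule has reach $(k,1)$, and hence reach $(k,r)$. In the
setting of lemma \ref{cores}, the $k$ points map to $k$ distinct points of the
image component, all seen by $s'$. So lemma \ref{criterion} applies.

Now let $r\le1/2$. A bin with fewer than $m$ points has no clusters. In any other
bin, let $\rho(s)$ be the least radius at which $s$ is a core point, which is the
core distance used in \cite{CMS}. Assign a non-core point $s$ to the component of
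any core point $p$ satisfying
\begin{equation}\label{weighted}
2r\,d(s,p)+(1-2r)\,\rho(s)\le(1-r)\,\epsilon .
\end{equation}
Since $\rho(s)>\epsilon$, this inequality forces $d(s,p)\le\epsilon/2$. So $s$
sees $p$, any two such points $p$ see each other, and the rule is well defined.

If $p$ is a core point with $d(s,p)\le r\epsilon$, then
$\rho(s)\le(1+r)\epsilon$. As $2r^2+(1-2r)(1+r)=1-r$, inequality
\eqref{weighted} holds. So the rule has reach $(1,r)$, and hence reach $(k,r)$.

Finally, apply a $\delta$-perturbation and increase $t$ by at least $\delta$.
Each of $d(s,p)$ and $\rho(s)$ increases by at most $2\delta$, and so does the
left side of \eqref{weighted}. Increasing $\epsilon$ by at least $2\delta/(1-r)$
adds at least $2\delta$ to the right side and keeps $p'$ a core point. So lemma
\ref{criterion} applies again.
\end{proof}

\begin{theorem}[Optimal stability for a given reach]\label{tradeoff}
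Let $k\ge1$, $0<r\le1$ and $L\ge0$. A border rule with reach $(k,r)$ that is
$(K,L)$-stable for some $K$ exists if and only if
\[
L\ \ge\
\begin{cases}
2 & \text{if } 2k\ge MinPts-1,\\[2pt]
2/(1-r) & \text{if } 2k\le MinPts-2\ \text{ and }\ r\le1/2,\\[2pt]
\infty & \text{if } 2k\le MinPts-2\ \text{ and }\ r>1/2 .
\end{cases}
\]
When such a rule exists, one can take $K=1$.
\end{theorem}
\begin{proof}
Existence follows from proposition \ref{local}, and the third case is theorem
\ref{nogo}.

To see that $L\ge2$ for every stable rule, take a constant filter and one
interval. Let $X$ consist of two groups on a line, each of diameter less than
$1$, at distance $12$. Move each group by $1$ toward the other to obtain $X'$. If
$L<2$, the map $H_0(X)_{(0,1)}\to H_0(X)_{(2K,10+L)}$ has rank two. An
interleaving would factor it through $H_0(X')_{(K,10)}$, which has dimension one.

It remains to exclude $L<2/(1-r)$ when $2k\le m-2$ and $r\le1/2$. Put
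$\delta=(1-r)/2$ and $\lambda=L\delta$, so that $\lambda<1$. Choose
$\epsilon_0\in(1,3/2)$ with $\epsilon_0+\lambda<2$, and then $h\le1/100$ with
$r+h<r\epsilon_0$. Take the frame with $c=2$, and let the inner points be $k$
points at $(1,-h)$ and $k$ points at $(-1,-h)$. Define $X(u)$ as in section
\ref{lowereps}, and put $X^0=X(0)$ and $X^\pm=X(\pm2\delta)$.

For $\Lambda\ge1$, give these datasets the filter $\Lambda y$ and the intervals
$\Lambda U_\alpha$. All motion is horizontal, so $X^\pm$ are still
$\delta$-perturbations of $X^0$. Dividing the filter and $t$ by $\Lambda$ returns
us to framed datasets with the cover \eqref{cover}, and turns the interleavings
into $(\kappa,\lambda)$-interleavings with $\kappa=K\delta/\Lambda$. Choose
$\Lambda$ so that $\kappa\le h/4$.

In $X^+$ we have $s=(1-r,0)$. At $(0,\epsilon_0)$ the $k$ inner points on the
right are core points of $P$, and they lie within $r\epsilon_0$ of $s$. So $s$ is
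not noise in $B_1$. It sees nothing on the left, since $2-r\ge3/2>\epsilon_0$,
and hence it lies in $P$. In $B_2$ it sees the whole central group, since
$1-r+h<\epsilon_0$. Thus $X^+$ has the edge $PW$, and in the same way $X^-$ has
the edge $QW$.

In $X^0$ at $(\kappa,\epsilon_0+\lambda)$ the radius is less than $2$. So in
$B_1$ the point $s$ sees at most $2k+1<m$ points, and no point on the left sees a
point on the right. Hence $P\ne Q$. The bin $B_0$ is empty, and this contradicts
lemma \ref{loops}.
\end{proof}

\end{document}
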